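# A Short Analysis of Online Page Migration on Ring Networks in Uniform Model

Claude

*Autonomous unpublished manuscript*

**Abstract** In the page migration problem, one node of a network stores a page of size $D$, and requests for the page arrive online. Each request costs its distance from the page, and moving the page costs $D$ times the distance moved. For ring networks in the uniform model ($D=1$), Khorramian and Matsubayashi showed that their deterministic algorithm TriAct is $\rho$-competitive, where $\rho\approx3.326$ is the positive root of a quartic. Their proof requires a case analysis over pairs of consecutive requests. We give a short proof of the same theorem, for the same algorithm and the exact value of $\rho$, that treats one request at a time. The analysis of pairs is replaced by one extra term in the potential function and two linear identities. The bound holds with no additive constant.

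## 1 Introduction

Page migration models the placement of a shared data object, called the page, in a network of processors. There is a single copy of the page, and the node holding it is called the server. When a node requests the page, an algorithm pays the distance from that node to the server. It may then move the page, paying the distance of the move multiplied by the page size $D$. The aim is to keep the total payment small without knowing future requests. This paper concerns ring networks in the uniform model, that is, with $D=1$.

Black and Sleator (1989) introduced the problem. They gave 3-competitive deterministic algorithms for trees and uniform networks, with a matching lower bound. For general networks, Bartal, Charikar, and Indyk (2001) obtained the ratio 4.086 as $D$ grows large, and Bienkowski, Byrka, and Mucha (2016) obtained 4 for $D$ divisible by 4. In the uniform model, Matsubayashi (2008) proved an upper bound of $2+\sqrt2\approx3.414$ for general networks, and lower bounds of 3.1639 for general networks and 3.1213 for rings. The work closest to ours is that of Khorramian and Matsubayashi (2016a), whose algorithm TriAct lowers the upper bound on rings to $\rho\approx3.326$. Their potential function pays for every request except in part of one of the six cases of the algorithm. To cover that deficit, they go through all six cases of the following request and maximize the resulting linear functions over a region of the plane. We know of no other proof of their theorem.

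Our contribution is a proof that never looks at the following request. The main observation is that, when the server and the two latest requests do not lie on one shortest path, a fixed weighted average of the amortized costs of TriAct's two migrations does not depend on the new request. It can therefore be built into the potential function. The proof then has three short cases, and the quartic defining $\rho$ appears as the constant in a linear identity. The algorithm and the linear part of the potential are due to Khorramian and Matsubayashi (2016a). What is new is the additional term and its analysis. We also replace their three separate estimates against the offline server by a single one. No earlier result is assumed.

Randomized algorithms for page migration were studied by Westbrook (1994) and by Chrobak et al. (1997). The uniform model in Euclidean space is treated in (Khorramian and Matsubayashi 2016b), and further results are surveyed in (Bienkowski 2012).

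Section 2 fixes the notation, and Section 3 states the algorithm and proves the upper bound. For completeness, Section 4 verifies a variant of the known four-node tight example. Section 5 concludes, and Appendix A locates the root $\rho$.

## 2 Preliminaries

A ring is a cycle graph with positive edge lengths, and $d$ denotes its shortest-path distance. Given an initial server $s_0$ and requests $\sigma=r_1,\dots,r_n$, an algorithm $A$ chooses servers $s_1,\dots,s_n$. With $D=1$, it pays
$$cost_A(s_0,\sigma)=\sum_{i=1}^n\bigl(d(s_{i-1},r_i)+d(s_{i-1},s_i)\bigr).$$
The algorithm is online if it chooses $s_i$ before seeing $r_{i+1}$. It is $c$-competitive if $cost_A(s_0,\sigma)-c\cdot cost_{OPT}(s_0,\sigma)$ is bounded above independently of $\sigma$, where $OPT$ is an optimal offline algorithm.

We scale the ring to have length $L=2$, so that all distances lie in $[0,1]$. The only other property of rings that we need is the following:

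> Among the three distances between any three nodes, either one is the sum of the other two, or the three add up to 2.

Indeed, the nodes cut the ring into three arcs, possibly of length zero. If some arc is longer than 1, the other two together form a shortest path between its ends, which gives the first alternative. Otherwise all three arcs are shortest paths, which gives the second.

Throughout, $\rho\approx3.326$ is the positive root of
$$f(t)=-t^4+4t^3+t^2-18t+24.$$
Section 3 uses only $3<\rho<4$ and $f(\rho)=0$.

## 3 Definition and Analysis of Algorithm

Put $r_0=s_0$. On request $r_i$, TriAct measures
$$x=d(s_{i-1},r_{i-1}),\qquad y=d(s_{i-1},r_i),\qquad z=d(r_{i-1},r_i),$$
and follows the first applicable line of Figure 1.

| Case | Condition | $s_i$ |
|---|---|---|
| A | $z=x-y$ | $r_i$ |
| B | $z=y-x$ | $r_{i-1}$ |
| C | $z=x+y$ | $s_{i-1}$ |
| D | $y\ge1-\frac{\rho-3}{\rho-2}x$ and $y\ge\frac2\rho x+\frac{\rho-2}\rho$ | $r_{i-1}$ |
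| E | $y\le\frac{\rho-1}2x$ and $y\ge\frac\rho{\rho-2}(1-x)$ | $r_i$ |
| F | otherwise | $s_{i-1}$ |

**Figure 1.** Algorithm TriAct of Khorramian and Matsubayashi (2016a), written for $L=2$

Thus TriAct always selects one vertex of the triangle $(s_{i-1},r_{i-1},r_i)$. Let $w_i$ be the length of the side opposite the selected vertex. We compare the costs of both $OPT$ and TriAct with the sum of these lengths.

**Theorem 1** (Khorramian and Matsubayashi 2016a). *On every ring network with $D=1$, TriAct is $\rho$-competitive. More precisely, for all $s_0$ and $\sigma$,*
$$cost_{TriAct}(s_0,\sigma)\le\rho\cdot cost_{OPT}(s_0,\sigma).$$

**Proof.** Part 1 shows that $\sum_i w_i\le2\,cost_{OPT}$, and part 2 shows that $cost_{TriAct}\le\frac\rho2\sum_i w_i$.

**Analysis of part 1:**

Let $t_0=s_0,t_1,\dots,t_n$ be the servers of $OPT$, and put $\Psi_i(t)=d(s_i,t)+d(r_i,t)$. If $a$ and $b$ are the two vertices not selected at step $i$, then $(s_i,a,b)$ is a rearrangement of $(s_{i-1},r_{i-1},r_i)$. Hence, for every node $t$,
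$$\Psi_i(t)-\Psi_{i-1}(t)=2d(r_i,t)-d(a,t)-d(b,t)\le2d(r_i,t)-w_i.$$
Taking $t=t_{i-1}$ and using $\Psi_i(t_i)\le\Psi_i(t_{i-1})+2d(t_{i-1},t_i)$, we get
$$w_i+\Psi_i(t_i)-\Psi_{i-1}(t_{i-1})\le2\bigl(d(t_{i-1},r_i)+d(t_{i-1},t_i)\bigr).$$
Since $\Psi_0(t_0)=0\le\Psi_n(t_n)$, summing over $i$ proves part 1.

**Analysis of part 2:**

For $u\in[0,1]$, define
$$W(u)=(3-\rho)u+\Bigl(2-\frac4\rho\Bigr)(1-u),\qquad h(u)=\min\{0,W(u)\}.$$
Then
$$(3-\rho)u\le h(u)\le0.\tag{1}$$
The potential after step $i$ is $\Phi(d(s_i,r_i))$, where
$$\Phi(u)=\Bigl(\frac\rho2-1\Bigr)u+h(u).$$
By (1), we have $\Phi(0)=0$ and $\Phi(u)\ge(2-\frac\rho2)u\ge0$. So the potential starts at zero and is never negative.

Fix a step $i$. Let $cost_i$ be what TriAct pays in this step, and let $x'=d(s_i,r_i)$. By telescoping, it suffices to prove $cost_i+\Phi(x')-\Phi(x)\le\frac\rho2w_i$. This is the inequality
$$\Delta+h(x')\le h(x),\qquad\text{where }\ \Delta=cost_i-\frac\rho2w_i+\Bigl(\frac\rho2-1\Bigr)(x'-x).\tag{2}$$
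Since $h(x')\le0$, inequality (2) holds whenever $\Delta\le h(x)$. The three actions give the following values.

| $s_i$ | $cost_i$ | $w_i$ | $x'$ | $\Delta$ |
|---|---|---|---|---|
| $r_i$ | $2y$ | $x$ | $0$ | $2y-(\rho-1)x$ |
| $r_{i-1}$ | $x+y$ | $y$ | $z$ | $x+(\frac\rho2-1)(z-x-y)$ |
| $s_{i-1}$ | $y$ | $z$ | $y$ | $x+\frac\rho2(y-x-z)$ |

**Analysis for Cases A, B, and C:**

Here $\Delta$ equals $(3-\rho)x-2z$, $(3-\rho)x$, and $(1-\rho)x$, respectively. Each is at most $h(x)$ by (1).

**Analysis for Cases D, E, and F:**

Now $z=2-x-y$ by Section 2. The three values of $\Delta$ in the table become, in order,
$$M=(3-\rho)x+2(y-x),\qquad P=(3-\rho)x+(\rho-2)(1-y),\qquad S=x-\rho(1-y).$$
As $M-P=\rho y-2x-(\rho-2)$ and $S-M=(\rho-2)y-\rho(1-x)$, the conditions in Figure 1 read
$$\text{Case D: }P\le\min\{0,M\},\qquad\text{Case E: }M\le\min\{0,S\}.$$
The function $W$ is the weighted average of $P$ and $M$ in which $y$ cancels:
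$$W(x)=\frac2\rho P+\Bigl(1-\frac2\rho\Bigr)M.\tag{3}$$

*Suppose that $\min\{P,M\}\le0$.* By (3), this minimum is also at most $W(x)$, so it is at most $h(x)$. If $P\le M$, then Case D applies and $\Delta=P$. Otherwise Case D fails and $M\le0$, so the choice between Cases E and F gives $\Delta=\min\{M,S\}$. Either way, $\Delta\le\min\{P,M\}\le h(x)$.

*Suppose that $P>0$ and $M>0$.* Then Case F applies, so $\Delta=S$ and $x'=y$. Also $h(x)=0$ by (3). Since $h(y)\le W(y)$, it remains to show that
$$T=\rho\bigl(S+W(y)\bigr)=\rho x+(\rho+4)y-(\rho^2-2\rho+4)$$
is not positive. This follows from the identity
$$(\rho^2-\rho-4)\,T+(\rho^2+5\rho-4)\,P+(12-3\rho)\,M=f(\rho)=0,\tag{4}$$
whose three multipliers are positive for $3<\rho<4$. To verify (4), collect the coefficients of $x$ and $y$ and the constant term:
$$\begin{aligned}
x:&\quad(\rho^2-\rho-4)\rho-(\rho^2+5\rho-4)(\rho-3)-(12-3\rho)(\rho-1)=0,\\
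y:&\quad(\rho^2-\rho-4)(\rho+4)-(\rho^2+5\rho-4)(\rho-2)+2(12-3\rho)=0,\\
1:&\quad-(\rho^2-\rho-4)(\rho^2-2\rho+4)+(\rho^2+5\rho-4)(\rho-2)=f(\rho).
\end{aligned}$$

Hence (2) holds at every step, which proves part 2 and the theorem. ∎

## 4 Tightness of Analysis

The construction below is that of Khorramian and Matsubayashi (2016a), with slightly different edge lengths. Their lengths give $P=M=0$, where the conditions of Cases D and E both hold. We avoid this tie so that Figure 1 selects Case E.

**Theorem 2.** *For $D=1$, there is a four-node ring on which TriAct is not $c$-competitive for any $c<\rho$.*

**Proof.** Let $x=0.7$, $y=\frac{\rho-1}2x$, and $z=2-x-y$. Appendix A gives $3.32<\rho<3.33$, so $0.81<y<0.82$ and $0<z<x$. The three numbers are less than 1 and add up to 2, so none of Cases A, B, and C applies to them. Moreover,
$$M=0,\qquad P=x-(\rho-2)(x+y-1)>0.7-1.33\cdot0.52>0,\qquad S>0.7-3.33\cdot0.19>0.$$
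Therefore the distances $(x,y,z)$ lead to Case E.

Take a ring whose edges $v_0v_1$, $v_1v_2$, $v_2v_3$, $v_3v_0$ have lengths $y$, $z$, $x-z$, $z$, respectively. Start at $v_0$, and repeat the round of requests $v_2,v_1,v_3,v_0$ a total of $k$ times.

On $v_2$, TriAct pays $x$ and remains at $v_0$ by Case B. On $v_1$, it sees the distances $(x,y,z)$, pays $2y$, and ends at $v_1$. Symmetrically, it pays $x+2y$ on $v_3,v_0$ and returns to $v_0$. Its total cost is $2k(x+2y)=2k\rho x$.

An offline algorithm can serve $v_2,v_1$ from $v_2$, move to $v_3$, serve $v_3,v_0$ from there, and move back. This costs $2z+2(x-z)=2x$ per round, plus $2x$ for serving the very first request from $v_0$ and then moving to $v_2$. Thus $cost_{OPT}\le2(k+1)x$, and the claim follows as $k\to\infty$. ∎

## 5 Concluding Remarks

We have shown that the ratio $\rho\approx3.326$ of TriAct on rings with unit page size follows from a potential inequality valid at every single request. Combining the two parts of the proof gives the potential $\frac\rho2\Psi_i(t_i)+\Phi(d(s_i,r_i))$, which is that of Khorramian and Matsubayashi (2016a) plus the term $h$. The quantity $S+W(y)$ also occurs in their proof, as the bound (19) obtained for two of the possible next cases. Once $W$ is part of the potential, that one estimate suffices. Our argument does not narrow the gap between the lower bound 3.1213 and the upper bound $\rho$ for rings.

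## Appendix A

We check that $f$ has exactly one positive root. Write
$$f(t)=6-(t-3)g(t),\qquad g(t)=(t-1)(t-2)(t+2)+2.$$
For $t\ge0$, the product $(t-1)(t-2)(t+2)$ is negative only when $1<t<2$, and there it is at least $-\frac14\cdot4=-1$. Hence $g>0$ on $[0,\infty)$, and $f\ge6$ on $[0,3]$. On $[3,\infty)$ the function $g$ is increasing, so $f$ is strictly decreasing. Since $f(3.32)>0.14$ and $f(3.33)<-0.11$, the unique positive root satisfies $3.32<\rho<3.33$.
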